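# Sharp efficiency bounds for rank-based change point tests under monotone serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much power the Wilcoxon and Cramér–von Mises change point tests can lose against the CUSUM test when the mean of a time series shifts. The noise is stationary and absolutely regular, satisfies moment, mixing rate and density conditions, and each of its values is stochastically increasing in every other. Over this class the worst Pitman efficiency of the Wilcoxon test is exactly 64/81. The worst efficiency of the Cramér–von Mises test is positive at every level and power, and tends to 81/125 as the level tends to zero at fixed power. Every nonconstant bounded weight function makes these two constants strictly smaller. In contrast, a rank test whose score function has $d$ linear pieces, fitted from the block bootstrap covariance, has efficiency at least $1-1/d$ on the whole class.

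## 1 Introduction and main results

### 1.1 Introduction

A test for a change in the marginal distribution spares the statistician from guessing what kind of change has occurred. Sharipov, Tewes and Wendler (2016) calibrated such a test for dependent data by treating the Cramér–von Mises statistic as a CUSUM statistic in a Hilbert space and applying a sequential block bootstrap. In simulations with positively correlated Gaussian autoregressions it detected mean shifts about as often as the ordinary CUSUM test, and they recommended it for this reason. Such a recommendation calls for a guarantee that holds across marginal distributions and strengths of dependence.

For independent data, guarantees of this kind are classical. Hodges and Lehmann (1956) showed that the efficiency of the Wilcoxon test relative to the $t$-test is at least $108/125$, and Chernoff and Savage (1958) showed that normal scores have efficiency at least one. For omnibus tests see Capon (1965), Wieand (1976) and Sinha and Wieand (1977). Erlemann, Lockhart and Yao (2020) study the local power of Cramér–von Mises change point tests.

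The results under dependence that we know of concern particular models. Gastwirth and Rubin (1975) computed efficiencies of robust estimators for Gaussian and certain autoregressive sequences. Hallin (1994) proved a Chernoff–Savage theorem for ranks of residuals in models with independent innovations. Dehling, Rooch and Taqqu (2017), Tewes (2017) and Betken and Wendler (2020) compared change point tests for transformations of long-range dependent Gaussian sequences.

We give sharp bounds over a nonparametric class of time series, defined by positive regression dependence. In this class the long-run covariance kernel of the empirical process is concave in each argument. Concavity controls both the leading eigenfunction of the kernel and the rest of its spectrum. The resulting ranking of tests differs from the classical one: among fixed weights, the constant weight is the unique best choice in the worst case. Efficiency arbitrarily close to one is recovered by adapting the scores to the dependence.

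Section 1.2 describes the tests and Section 1.3 states the bounds. Section 2 treats the choice of weights, and Section 3 gives examples. The proofs are collected in the appendix.

### 1.2 The tests and their local power

Let $(X_i)_{i\in\mathbb Z}$ be a stationary real sequence with marginal distribution function $F$ and absolute regularity coefficients $\beta(m)$. We always assume:

**(A)** $F$ has a uniformly continuous density $f$, and for some $\delta>0$ we have $E|X_0|^{4+\delta}<\infty$ and $\sum_m m^2\beta(m)^{\delta/(\delta+4)}<\infty$.

Put $U_i=F(X_i)$ and
$$\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k),\qquad \Gamma(u,v)=\sum_{k\in\mathbb Z}\big(P(U_0\le u,U_k\le v)-uv\big).$$
The kernel $\Gamma$ is continuous, symmetric and positive semidefinite. We also regard it as an operator on $L^2(0,1)$, whose inner product is $\langle\cdot,\cdot\rangle$. The term $k=0$ is $G(u,v)=\min(u,v)-uv$. The relation $h(F(x))=f(x)$ defines a continuous function $h$ on $[0,1]$, with $h(0)=h(1)=0$, which is positive almost everywhere.

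We observe
$$Y_{n,i}=X_i+\theta n^{-1/2}\psi(i/n),\qquad i=1,\dots,n,$$
where $\theta\ge0$ and $\psi$ is a step function that is not almost everywhere constant. Let $\phi(t)=\int_0^t\psi-t\int_0^1\psi$. A single change at $\tau$ corresponds to $\psi=1_{[0,\tau]}$.

The CUSUM statistic is $\max_m n^{-1/2}|\sum_{i\le m}(Y_{n,i}-\bar Y_n)|$. For the rank statistics, let $F_n$ be the empirical distribution function of the observations, and put
$$\hat V_i(u)=1_{\{F_n(Y_{n,i})\le u\}},\qquad C_n(t)=\frac1{\sqrt n}\Big(\sum_{i\le nt}\hat V_i-\frac{\lfloor nt\rfloor}{n}\sum_{i\le n}\hat V_i\Big).$$
A *weight* is a bounded measurable function $a\ge0$ on $[0,1]$ with $\int a>0$. With $\|g\|_a^2=\int g^2a$, define
$$L_n(a)=\sup_t|\langle a,C_n(t)\rangle|,\qquad Q_n(a)=\sup_t\|C_n(t)\|_a .$$
Thus $L_n(a)$ is the linear rank statistic whose score function has derivative $a$, and $L_n(1)$ is the Wilcoxon statistic. The statistic $Q_n(1)$ is the rank version of the Cramér–von Mises statistic with inner product $\int g_1g_2\,dF$, one of the choices mentioned by Sharipov, Tewes and Wendler.

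Critical values are the conditional quantiles obtained by resampling nonoverlapping blocks of the $Y_{n,i}$ or the $\hat V_i$. The block length $p=p(n)$ is nondecreasing and constant on each range $2^{l-1}<n\le2^l$, with $p\to\infty$ and $p=o(\sqrt n)$.

Let $B$ be a standard Brownian bridge, and let $K$ be the centered Gaussian process with covariance $(\min(s,t)-st)\Gamma(u,v)$. Denote the upper $\alpha$-quantiles of $\sup|B|$ and $\sup_t\|K(t)\|_a$ by $z_\alpha$ and $c_\alpha$. Let $\lambda(a)$ be the largest eigenvalue of the kernel $\Gamma$ on $L^2(a\,du)$, and put
$$e_L(a)=\frac{\sigma^2\langle a,h\rangle^2}{\langle\Gamma a,a\rangle},\qquad e_Q(a)=\frac{\sigma^2\|h\|_a^2}{\lambda(a)}.\tag{1}$$

**Proposition 1.1.** *Assume (A), $\sigma^2>0$ and $\langle\Gamma a,a\rangle>0$. At nominal level $\alpha$, the rejection probabilities of the three bootstrap tests converge to*
$$\pi_C(\alpha,\theta)=P\big(\sup_t|B(t)+\theta\phi(t)/\sigma|>z_\alpha\big),\qquad \pi_L(\alpha,\theta)=\pi_C\big(\alpha,\theta\sqrt{e_L(a)}\big),$$
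$$\pi_Q(\alpha,\theta)=P\big(\sup_t\|K(t)+\theta\phi(t)h\|_a>c_\alpha\big).$$
*For $\alpha<\gamma<1$, the equations $\pi_C=\gamma$ and $\pi_Q=\gamma$ have unique solutions $\theta_C(\alpha,\gamma)$ and $\theta_Q(\alpha,\gamma)$. For fixed $\gamma$,*
$$e_Q(a;\alpha,\gamma):=\theta_C(\alpha,\gamma)^2/\theta_Q(\alpha,\gamma)^2\longrightarrow e_Q(a)\qquad(\alpha\to0).$$

Hence $e_L(a)$ is the Pitman efficiency of the linear rank test relative to the CUSUM test, at every level and power. The Pitman efficiency of the quadratic test at level $\alpha$ and power $\gamma$ is $e_Q(a;\alpha,\gamma)$.

### 1.3 Efficiency bounds under monotone dependence

We use positive regression dependence in the sense of Lehmann (1966), at every lag.

**(M)** For all $k\in\mathbb Z$ and $y\in\mathbb R$, the function $x\mapsto P(X_k>y\mid X_0=x)$ has a nondecreasing version.

This condition does not restrict the marginal distribution, since it is preserved by strictly increasing transformations. It holds for:

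- independent sequences;
- Gaussian sequences with nonnegative correlations;
- reversible, stochastically monotone Markov chains;
- linear processes with nonnegative coefficients and log-concave innovations, by the theorem of Efron (1965).

Let $\mathcal P$ be the class of sequences satisfying (A) and (M). The positivity assumptions of Proposition 1.1 hold throughout $\mathcal P$.

**Theorem 1.2.** *The Wilcoxon change point test satisfies*
$$\inf_{\mathcal P}e_L(1)=\frac{64}{81}.$$

Monotone dependence of any strength therefore lowers the Hodges–Lehmann constant only from $0.864$ to $0.790$.

**Theorem 1.3.** *Consider the Cramér–von Mises test, that is, $a=1$.*

*(i) For every sequence in $\mathcal P$ and all $\alpha$, $\theta$ and $\psi$,*
$$\pi_Q(\alpha,\theta)\ge\pi_C\big(\alpha/8,\tfrac34\theta\big).$$
*The factor $3/4$ cannot be increased, even if $8$ is replaced by another constant.*

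*(ii) For every sequence in $\mathcal P$, every $\psi$ and all $0<\alpha<\gamma<1$,*
$$e_Q(1;\alpha,\gamma)\ge\frac9{16}\Big(\frac{z_\alpha-z_\gamma}{z_{\alpha/8}-z_\gamma}\Big)^2>0 .$$

*(iii) For every $\psi$ and every $\gamma\in(0,1)$,*
$$\lim_{\alpha\to0}\ \inf_{\mathcal P}e_Q(1;\alpha,\gamma)=\inf_{\mathcal P}e_Q(1)=\frac{81}{125}.$$

By (i), the omnibus test is asymptotically at least as powerful as a CUSUM test of level $\alpha/8$ based on $9/16$ as many observations. This holds for any pattern of local mean shifts. We do not claim that the number $8$ or the bound in (ii) is optimal, and we do not determine the exact worst case at a fixed level.

## 2 Application to the choice of weights

### 2.1 Fixed weights

Under independence, the worst case of the Wilcoxon test can be improved by giving more weight to extreme ranks. Over $\mathcal P$ no reweighting helps.

**Theorem 2.1.** *If the weight $a$ is not almost everywhere constant, then*
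$$\inf_{\mathcal P}e_L(a)<\frac{64}{81}\qquad\text{and}\qquad\inf_{\mathcal P}e_Q(a)<\frac{81}{125}.$$

**Remark 2.2.** Normal scores and the Anderson–Darling statistic correspond to nonintegrable functions $a$ with $a(u)\le C/(u(1-u))$. Proposition 1.1 does not cover them, but the expressions (1) still make sense. For every such $a$, both have infimum zero over $\mathcal P$. In particular, the Chernoff–Savage inequality for normal scores does not extend to $\mathcal P$ with any positive constant.

### 2.2 Weights fitted to the dependence

Fix $d\ge1$ and let $I_l=((l-1)/d,l/d]$. Let $S_1,\dots,S_N$, with $N=\lfloor n/p\rfloor$, be the block sums of the vectors $(\langle\hat V_i,1_{I_l}\rangle)_{l\le d}$. Their block bootstrap covariance matrix is
$$\hat\Sigma=\frac1{Np}\sum_{j=1}^N(S_j-\bar S)(S_j-\bar S)^\top.$$
The test proceeds in three steps.

1. Minimize the strictly convex function $\frac12x^\top\hat\Sigma x-\frac1d\sum_l\log x_l$ over $x\in(0,\infty)^d$.
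2. With the minimizer $\hat x$, put $\hat a=\sum_l\hat x_l1_{I_l}$. If there is no minimizer, put $\hat a=1$.
3. Compare $L_n(\hat a)$ with its bootstrap quantile, keeping $\hat a$ fixed during resampling.

The procedure uses only the ranks. Its first step is a matrix scaling problem in the sense of Sinkhorn (1964).

**Theorem 2.3.** *Assume (A), $\sigma^2>0$, and $\langle\Gamma a,a\rangle>0$ for every weight $a$. Then the limiting power of this test is $\pi_C(\alpha,\theta\sqrt{e_d})$, where $e_d$ does not depend on $\alpha$, $\theta$ or $\psi$. Moreover:*

*(i) For every sequence in $\mathcal P$, $\;e_d\ge\max(64/81,\,1-1/d)$.*

*(ii) For each fixed sequence, whether or not (M) holds, $\liminf_{d\to\infty}e_d\ge1$.*

Twenty pieces thus guarantee an efficiency of $95\%$ throughout $\mathcal P$. Part (ii) is a Chernoff–Savage theorem for mixing sequences. Its proof shows that the role of normal scores is taken by the score function minimizing the ratio of long-run variance to entropy power.

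## 3 Examples

### 3.1 Gaussian sequences

Let $(X_i)$ be a standard Gaussian sequence satisfying (A), with correlations $\rho_k\ge0$. The Hermite expansion gives $\operatorname{Cov}(J(X_0),J(X_k))\le\rho_k\operatorname{Var}J(X_0)$ for square integrable $J$. Hence $\Gamma\le\sigma^2G$ as operators, and $\lambda(1)\le\sigma^2/\pi^2$. Since $\int h^2=1/(2\pi\sqrt3)$,
$$e_Q(1)\ge\frac{\pi}{2\sqrt3}\approx0.907 .$$
This is in line with the simulations of Sharipov, Tewes and Wendler.

### 3.2 Persistent regimes

The least favorable sequences alternate between long low and high spells, like dry and wet periods in a river record. Fix $x,\rho\in(0,1)$. A stationary two-state chain keeps its state with probability $\rho$. Otherwise it is redrawn, and is then low with probability $x$. Given the chain, the $U_i$ are independent, and uniform on $(0,x)$ in the low state and on $(x,1)$ in the high state.

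Define the tent function
$$g_x(u)=\min\Big(\frac ux,\frac{1-u}{1-x}\Big).$$
For $k\ne0$,
$$P(U_0\le u,U_k\le v)-uv=\rho^{|k|}x(1-x)g_x(u)g_x(v).$$
This is concave in $u$, so (M) holds. Moreover $\beta(m)\le\rho^m$, and
$$\Gamma=G+M\,g\otimes g\tag{2}$$
with $g=g_x$ and $M=2x(1-x)\rho/(1-\rho)$, which can be any positive number. The constant $64/81$ is approached as $\rho\to1$ when $h$ is proportional to $\sqrt{g_x}$, that is, for a triangular density.

### 3.3 Association is not sufficient

Let $g(u)=\frac12(\eta-|u-\frac12|)_+$ with $0<\eta<1/2$. Let $Z_i=\pm1$ be the chain above with $x=1/2$. Given the chain, draw the $U_i$ independently with distribution functions $u-Z_ig(u)$.

Each $U_i$ can be written as a nondecreasing function of $Z_i$ and an independent uniform variable, so the sequence is associated. Its marginals are uniform, and (2) holds with $M=2\rho/(1-\rho)$. By Hölder's inequality, both bounds in Lemma A.5 below are at most $4\eta^2$ when $a=1$. Thus $e_L(1)$ and $e_Q(1)$ have infimum zero over the associated sequences satisfying (A).

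## Appendix A: Preliminary results

We write $q=1/h$ and $w(u)=u(1-u)$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Gamma$ on $L^2(0,1)$, and let $r_j=\lambda_j/\lambda_1$. We complete the eigenfunctions $v_j$ to an orthonormal basis, assigning $r_j=0$ to any added vectors.

**Lemma A.1** (Berwald 1947). *If $g\ge0$ is concave on $[0,1]$, then $((1+s)\int g^s)^{1/s}$ is nonincreasing in $s>0$. In particular,*
$$\Big(\int\sqrt g\Big)^2\ge\frac89\int g,\qquad\Big(\int g^{2/3}\Big)^3\ge\frac{81}{125}\int g^2,\qquad\Big(\int g\Big)^2\ge\frac34\int g^2,\qquad\sup g\le2\int g .$$

Equality holds for every tent, because $\int g_x^s=1/(1+s)$.

The next lemma combines this inequality with an elementary argument in the spirit of Gastwirth and Wolff (1968).

**Lemma A.2.** *For a sequence in $\mathcal P$, the kernel $\Gamma$ is concave in each argument and $\Gamma\ge G$ pointwise. For every weight $a$, with $g=\Gamma a$,*
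$$e_L(a)\ge\Big(\int\sqrt{ag}\Big)^4\Big/\Big(\int ag\Big)^2.\tag{3}$$
*Moreover, $v_1$ can be chosen nonnegative, and*
$$\frac{\sigma^2\langle v_1,h\rangle^2}{\lambda_1}\ge\frac9{16},\qquad e_Q(1)\ge\frac{81}{125},\qquad\sum_{j\ge2}r_j\le1,\qquad\sum_{j\ge2}r_j^2\le\frac13 .\tag{4}$$

*Proof.* The derivative of $P(U_0\le u,U_k\le v)$ in $u$ is $P(U_k\le v\mid U_0=u)$, which is nonincreasing by (M). So each summand of $\Gamma$ is concave in $u$. It vanishes at $u=0$ and $u=1$, and is therefore nonnegative. Together with the symmetry of $\Gamma$, this gives the first assertions.

By Hoeffding's covariance identity and a change of variables on $\{f>0\}$,
$$\sigma^2=\iint\Gamma(F(x),F(y))\,dx\,dy\ge\iint\Gamma(u,v)q(u)q(v)\,du\,dv .$$
Apply the Cauchy–Schwarz inequality for the form $\langle\Gamma\cdot,\cdot\rangle$ to $a$ and $\min(q,m)$, and let $m\to\infty$. This yields
$$\sigma^2\langle\Gamma a,a\rangle\ge\langle\Gamma a,q\rangle^2.\tag{5}$$
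Since $\langle g,q\rangle\langle a,h\rangle\ge(\int\sqrt{ag})^2$, we obtain (3).

As the kernel is nonnegative, we may take $v_1\ge0$. Then $v_1=\Gamma v_1/\lambda_1$ is bounded and concave, and (5) with $a=v_1$ gives $\sigma^2/\lambda_1\ge\langle v_1,q\rangle^2$. By Hölder's inequality and Lemma A.1,
$$\langle v_1,q\rangle\langle v_1,h\rangle\ge\Big(\int v_1\Big)^2\ge\frac34,\qquad\langle v_1,q\rangle^2\int h^2\ge\Big(\int v_1^{2/3}\Big)^3\ge\frac{81}{125}.$$
These are the first two claims of (4). For the last two, apply Lemma A.1 to $\Gamma(u,\cdot)$ and use Mercer's theorem:
$$\sum_j\lambda_j=\int\Gamma(u,u)\,du\le2\langle\Gamma1,1\rangle\le2\lambda_1,\qquad\sum_j\lambda_j^2=\iint\Gamma^2\le\tfrac43\|\Gamma1\|^2\le\tfrac43\lambda_1^2 .\qquad\square$$

**Lemma A.3.** *For a sequence in $\mathcal P$, $a=1$ and every $\alpha\in(0,1)$,*
$$z_\alpha\le c_\alpha/\sqrt{\lambda_1}\le z_{\alpha/8}.$$

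*Proof.* Write $K(t)=\sum_j\sqrt{\lambda_j}B_j(t)v_j$ with independent Brownian bridges $B_j$, and put $W_j=\sup B_j^2$. Then
$$W_1\le\sup_t\|K(t)\|^2/\lambda_1\le W_1+\sum_{j\ge2}r_jW_j .$$
The left inequality gives the lower bound.

Kolmogorov's formula $P(W_1>x)=2\sum_{m\ge1}(-1)^{m-1}e^{-2m^2x}$, $x>0$, shows that $P(W_1>x)\le2e^{-2x}$ for all real $x$. Integrating it gives
$$Ee^{2rW_1}=\frac{\pi\sqrt r}{\sin(\pi\sqrt r)}=\prod_{m\ge1}\Big(1-\frac r{m^2}\Big)^{-1},\qquad0<r<1.\tag{6}$$
By (4), $\sum_{j\ge2}r_j^l\le3^{-l/2}$ for $l\ge2$. Hence
$$\log E\exp\Big(2\sum_{j\ge2}r_jW_j\Big)=\sum_{l\ge1}\frac{\zeta(2l)}l\sum_{j\ge2}r_j^l\le\zeta(2)+\zeta(4)\sum_{l\ge2}\frac{3^{-l/2}}l<1.645+0.308<2 .$$
Conditioning on $(W_j)_{j\ge2}$, we get $P(\sup_t\|K(t)\|^2>\lambda_1x)\le2e^{2-2x}$. Thus $c_\alpha^2\le\lambda_1x$ for $x=1+\frac12\log(2/\alpha)$.

For this $x$, put $y=e^{-2x}=\alpha/(2e^2)$. Then $P(W_1>x)\ge2y-2y^4>\alpha/8$, so $x\le z_{\alpha/8}^2$. $\square$

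The following identity supplies a least favorable mixture of the models in Section 3.2.

**Lemma A.4.** *Let $s,t>0$ with $s+t>1$, and let $b$ be bounded and measurable. Then there is an $x\in(0,1)$ such that*
$$(1+s)\int b\,g_x^s\le(1+t)\int b\,g_x^t .$$

*Proof.* Put $\kappa=1/(1+s+t)<1/2$ and $\nu=st\kappa$, and define the positive function
$$\mu(x)=\kappa\nu(1-2x)^2w(x)^{\nu-1}+(1-2\kappa)w(x)^\nu .$$
Since $s-\nu=\kappa s(1+s)$, differentiation gives
$$-\frac d{dx}\Big\{x^{-s}w(x)^\nu\big[sx+\nu(1-2x)\big]\Big\}=s(1+s)x^{-s}\mu(x).$$
Integrating over $(u,1)$, where $g_x(u)=u/x$, we find
$$(1+s)\int_u^1g_x(u)^s\mu(x)\,dx=w(u)^\nu\big[u+\nu(1-2u)/s\big].$$
The integral over $(0,u)$ is obtained by replacing $u$ with $1-u$. Adding the two,
$$(1+s)\int_0^1g_x(u)^s\mu(x)\,dx=w(u)^\nu .$$
Both $\mu$ and $\nu$ are symmetric in $s$ and $t$, so the same identity holds with $t$ in place of $s$. The two sides of the asserted inequality therefore have the same finite integral against $\mu(x)\,dx$. $\square$

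Call $h$ *admissible* if it is continuous and $h/\sqrt w$ is bounded away from zero and infinity. Then $F^{-1}(u)=\int_0^uq$ defines a distribution with the continuous, compactly supported density $h\circ F$.

**Lemma A.5.** *Let $a$ be a weight, and let $g\ge0$ be continuous with $\int ag>0$. Suppose that for each $M>0$ there is a stationary, geometrically absolutely regular sequence $(U_i)$ with uniform marginals and kernel (2). Then, over all $M$ and all sequences $X_i=F^{-1}(U_i)$ with admissible $h$,*
$$\inf e_L(a)\le\frac{(\int\sqrt{ag})^4}{(\int ag)^2},\qquad\inf e_Q(a)\le\frac{(\int a^{1/3}g^{2/3})^3}{\int ag^2}.$$

*Proof.* These sequences satisfy (A). By (2),
$$\sigma^2=\langle Gq,q\rangle+M\langle g,q\rangle^2,\qquad\langle\Gamma a,a\rangle\ge M\langle a,g\rangle^2,\qquad\lambda(a)\ge M\langle a,g^2\rangle.$$
Therefore
$$\limsup_{M\to\infty}e_L(a)\le\frac{\langle g,q\rangle^2\langle a,h\rangle^2}{\langle a,g\rangle^2},\qquad\limsup_{M\to\infty}e_Q(a)\le\frac{\langle g,q\rangle^2\langle a,h^2\rangle}{\langle a,g^2\rangle}.\tag{7}$$

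Any measurable $h$ bounded away from zero and infinity can be approximated by admissible functions so that these integrals converge. First approximate it almost everywhere by continuous functions with the same bounds. Then multiply by $\min(1,\sqrt w/\eta)$ and let $\eta\to0$. Dominated convergence applies in both steps.

Use this with $h=((g+\varepsilon)/(a+\varepsilon))^{1/m}$, where $m=2$ for $e_L$ and $m=3$ for $e_Q$. Both $\langle g,q\rangle$ and $\langle a,h^{m-1}\rangle$ are then at most $\int(a+\varepsilon)^{1/m}(g+\varepsilon)^{1-1/m}$. Let $\varepsilon\to0$. $\square$

## Appendix B: Proofs of the main results

### Proof of Proposition 1.1

*The statistics.* Under (A), $\beta(m)=O(m^{-2})$. Bücher (2015) shows that a strong mixing rate $O(m^{-c})$ with $c>1$ suffices for
$$E_n(t,u)=n^{-1/2}\sum_{i\le nt}(1_{\{U_i\le u\}}-u)$$
to converge weakly, in the supremum norm, to a continuous Gaussian process with covariance $\min(s,t)\Gamma(u,v)$.

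On each step of $\psi$, use the asymptotic equicontinuity of $E_n$ and the uniform continuity of $f$. Uniformly in $t$ and $x$, this gives
$$n^{-1/2}\sum_{i\le nt}\big(1_{\{Y_{n,i}\le x\}}-F(x)\big)=E_n(t,F(x))-\theta h(F(x))\int_0^t\psi+o_P(1).$$
In particular $\sup|F_n-F|=O_P(n^{-1/2})$.

We have $\hat V_i(u)=1_{\{Y_{n,i}<x_n(u)\}}$ with $x_n(u)=\inf\{x:F_n(x)>u\}$, and $\sup_u|F(x_n(u))-u|\to0$ in probability. Hence $C_n\Rightarrow K-\theta\phi h$ in the supremum norm. The sign of the drift is immaterial by symmetry. The limit of the CUSUM statistic follows from the invariance principle for $(X_i)$.

*The critical values.* Corollary 2.1 of Sharipov, Tewes and Wendler (2016) states that the bootstrapped CUSUM statistic of a Hilbert space valued sequence converges conditionally to the null limit, under their moment, dependence and block length conditions. By (A), it applies to $X_i$, to $V_i=1_{\{U_i\le\cdot\}}\in L^2(a\,du)$ and to $\langle a,V_i\rangle$.

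The bootstrap statistic is a seminorm of the data. Suppose every observation is perturbed by at most $\Delta$ in norm. Then the statistic changes by at most $C\sqrt p\,\Delta$ in conditional expectation, by Doob's inequality for the complete blocks and the triangle inequality for an incomplete one. Here
$$\max_i\|\hat V_i-V_i\|^2=\max_i|F_n(Y_{n,i})-U_i|=O_P(n^{-1/2})\tag{8}$$
and $\max_i|Y_{n,i}-X_i|=O(n^{-1/2})$. Since $p=o(\sqrt n)$, these perturbations are negligible.

*The power functions.* The limiting statistics have no atoms. To see this, write the first coordinate bridge as $Z\min(t,1-t)$ plus an independent remainder, with $Z$ standard normal. As a function of $Z$, the squared statistic is a supremum of quadratics that are strictly convex for $0<t<1$. It therefore takes each value at most twice.

Gaussian measures are log-concave (Borell 1974). So the acceptance probability is jointly log-concave in $\theta$ and the critical value, and it is even in $\theta$. The null distribution functions are thus continuous and strictly increasing on $(0,\infty)$, which gives convergence of the critical values and of the rejection probabilities. Also, each power function is continuous and nondecreasing in $\theta\ge0$, and takes every value in $(\alpha,1)$ exactly once.

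Finally, the triangle inequality gives
$$c_\alpha-c_\gamma\le\theta_Q\|\phi\|_\infty\|h\|_a\le c_\alpha+c_{1-\gamma},\qquad z_\alpha-z_\gamma\le\theta_C\|\phi\|_\infty/\sigma\le z_\alpha+z_{1-\gamma}.\tag{9}$$
The logarithmic tail of a Gaussian norm is determined by its largest variance (Ledoux and Talagrand 1991, Section 3.1). Here this means $x^{-2}\log P(\sup_t\|K(t)\|_a>x)\to-2/\lambda(a)$. Thus $c_\alpha/z_\alpha\to\sqrt{\lambda(a)}$ as $\alpha\to0$, and (9) gives the last assertion. $\square$

### Proof of Theorem 1.2

The function $\Gamma1$ is concave and nonnegative. So (3) and Lemma A.1 give $e_L(1)\ge(8/9)^2$. Lemma A.5 with $a=1$ and $g=g_x$ shows that the infimum is at most $(2/3)^4/(1/2)^2=64/81$. $\square$

### Proof of Theorem 1.3

*(i)* Project onto $v_1$ and use Lemma A.3 and (4):
$$\pi_Q(\alpha,\theta)\ge P\Big(\sup_t\Big|B_1(t)+\frac{\theta\langle v_1,h\rangle}{\sqrt{\lambda_1}}\phi(t)\Big|>z_{\alpha/8}\Big)\ge\pi_C\big(\alpha/8,\tfrac34\theta\big).$$

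For sharpness, fix $b>3/4$ and $D>0$, and consider the model of Section 3.2 with admissible $h$. As $M\to\infty$, $\Gamma/M\to g_x\otimes g_x$ in operator norm. Therefore
$$\sigma\langle v_1,h\rangle/\sqrt{\lambda_1}\longrightarrow\langle g_x,q\rangle\langle g_x,h\rangle/\|g_x\|^2 .$$
When $h$ approximates $1$ as in the proof of Lemma A.5, this limit tends to $3/4$. Fix a sequence in $\mathcal P$ with $\sigma\langle v_1,h\rangle/\sqrt{\lambda_1}<b$.

Fix $\theta>0$ and a single change at $1/2$, so that $\|\phi\|_\infty=\phi(1/2)=1/4$. Put
$$m_j=\frac{\theta|\langle v_j,h\rangle|}{4\sqrt{\lambda_1}},\qquad m=\frac{b\theta}{4\sigma}>m_1,\qquad c=\frac{c_\alpha}{\sqrt{\lambda_1}}.$$
Then
$$\sup_t\|K(t)+\theta\phi(t)h\|^2/\lambda_1\le(\sqrt{W_1}+m_1)^2+R,\qquad R=\sum_{j\ge2}\big(\tfrac32r_jW_j+3m_j^2\big).$$
By (4) we have $\frac32r_j\le\sqrt3/2<1$ for $j\ge2$, so (6) gives $Ee^{2R}<\infty$. For every real $y\le c^2$,
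$$P\big((\sqrt{W_1}+m_1)^2>y\big)\le2e^{-2y+4m_1c}.$$
Take $y=c^2-R$ and condition on $R$. By Lemma A.3, $c^2=z_\alpha^2+O(1)$ as $\alpha\to0$, so
$$\pi_Q(\alpha,\theta)\le C\alpha e^{4m_1z_\alpha}.$$
On the other hand, for small $\alpha$,
$$\pi_C(\alpha/D,b\theta)\ge P\big(B(1/2)>z_{\alpha/D}-m\big)\ge C^{-1}\alpha z_\alpha^{-1}e^{4mz_\alpha}.$$
Since $m>m_1$, the second power exceeds the first when $\alpha$ is small enough.

*(ii)* Part (i) gives $\theta_Q(\alpha,\gamma)\le\frac43\theta_C(\alpha/8,\gamma)$. The log-concave function
$$(z,\theta)\mapsto P(\sup|B+\theta\phi/\sigma|\le z)$$
equals $1-\gamma$ at $(z_\gamma,0)$ and at $(z_{\alpha/8},\theta_C(\alpha/8,\gamma))$. It is therefore at least $1-\gamma$ on the segment joining these points. Evaluating at $z=z_\alpha$ gives
$$\theta_C(\alpha,\gamma)\ge\frac{z_\alpha-z_\gamma}{z_{\alpha/8}-z_\gamma}\,\theta_C(\alpha/8,\gamma).$$
The two inequalities prove (ii).

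*(iii)* Apply Lemma A.3 to the three quantiles $c_\alpha$, $c_\gamma$ and $c_{1-\gamma}$ in (9). As $z_\alpha\to\infty$ and $z_{\alpha/8}/z_\alpha\to1$, the ratio $e_Q(1;\alpha,\gamma)/e_Q(1)$ tends to one uniformly over $\mathcal P$. By (4), $\inf_{\mathcal P}e_Q(1)\ge81/125$. By Lemma A.5 with $g=g_x$, this infimum is at most $(3/5)^3/(1/3)=81/125$. $\square$

### Proof of Theorem 2.1 and Remark 2.2

Take $(s,t,m)=(\frac12,1,2)$ for the linear test and $(s,t,m)=(\frac23,2,3)$ for the quadratic test. Let $x$ be given by Lemma A.4 with $b=a^{1/m}$.

The function $(1+t)g_x^t$ is a probability density that is positive on $(0,1)$, and $a$ is not almost everywhere constant. So Jensen's inequality is strict:
$$(1+s)\int a^{1/m}g_x^s\le(1+t)\int a^{1/m}g_x^t<\Big((1+t)\int a\,g_x^t\Big)^{1/m}.$$
In the two cases this reads
$$\frac{(\int\sqrt{ag_x})^4}{(\int ag_x)^2}<\frac{64}{81},\qquad\frac{(\int a^{1/3}g_x^{2/3})^3}{\int ag_x^2}<\frac{81}{125}.$$
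Lemma A.5 completes the proof of the theorem.

For the remark, the derivation of (7) remains valid with $h=\sqrt w$ and $g=g_x$. The numerators in (7) are bounded in $x$. By Fatou's lemma, the denominators diverge as $x$ approaches an endpoint at which $a$ is not integrable. $\square$

### Proof of Theorem 2.3

Let $\Sigma_{lm}=\langle\Gamma1_{I_l},1_{I_m}\rangle$. We first check that $\hat\Sigma\to\Sigma$ in probability, as in Carlstein (1986). With $V_i$ in place of $\hat V_i$, the centered block sums divided by $\sqrt p$ have covariance tending to $\Sigma$ and bounded fourth moments. Nonadjacent blocks have mixing coefficient at most $\beta(p)\to0$. Truncation and Chebyshev's inequality give consistency. By (8), returning to $\hat V_i$ changes each normalized block sum by $O_P(\sqrt p\,n^{-1/4})=o_P(1)$, uniformly over the blocks.

Let $\mathcal S_d$ be the set of positive functions that are constant on each $I_l$. On $\mathcal S_d$ the functional
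$$\tfrac12\langle\Gamma a,a\rangle-\int\log a\tag{10}$$
is strictly convex. By the positivity assumption it tends to infinity at the boundary and at infinity. It therefore has a unique minimizer $a_d$, and $\hat a\to a_d$ in probability.

We have $|L_n(\hat a)-L_n(a_d)|\le\|\hat a-a_d\|\,Q_n(1)$, and the same holds for the bootstrap statistics. Proposition 1.1 now gives the limiting power, with $e_d=e_L(a_d)$.

*(i)* Let $g=\Gamma a_d$, which is concave and positive on $(0,1)$. Write $E_l$ for the average over $I_l$. The first order conditions for (10) say that $a_d=1/E_lg$ on $I_l$. Hence $\int a_dg=1$, and (3) becomes
$$e_d\ge\Big(\frac1d\sum_{l=1}^dA_l\Big)^4,\qquad A_l=\frac{E_l\sqrt g}{\sqrt{E_lg}}.$$
Lemma A.1, applied on $I_l$, gives $A_l^2\ge8/9$. Thus $e_d\ge64/81$.

Now suppose that $j\ge1$ cells separate $I_l$ from the nearer endpoint of $[0,1]$. By concavity, $g(u)/u$ is nonincreasing and $g(u)/(1-u)$ is nondecreasing. So $\max_{I_l}g\le(1+1/j)\min_{I_l}g$, and
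$$1-A_l^2=\frac{E_l(\sqrt g-E_l\sqrt g)^2}{E_lg}\le\frac{(\sqrt{1+1/j}-1)^2}4\le\frac1{16j^2}.$$
Each $j$ occurs at most twice, and there are at most two end cells. Consequently
$$\sum_l(1-A_l)\le\frac{2\,(1/9+\pi^2/96)}{1+\sqrt{8/9}}<\frac14,$$
and $e_d\ge(1-\frac1{4d})^4\ge1-\frac1d$.

*(ii)* Put $\Lambda(a)=\langle\Gamma a,a\rangle\exp(-2\int\log a)$. The minimum of (10) over the positive multiples of $a$ is $\frac12+\frac12\log\Lambda(a)$. So $a_d$ also minimizes $\Lambda$ on $\mathcal S_d$.

The integral $\int\log h=\int f\log f$ is finite, since $f$ is bounded and $X_0$ has finite variance. Jensen's inequality gives $\langle a_d,h\rangle\ge\exp(\int\log a_d+\int\log h)$. Therefore
$$e_d\ge\sigma^2\exp\Big(2\int\log h\Big)\Big/\Lambda(b)\qquad\text{for every }b\in\mathcal S_d.\tag{11}$$

For $d\ge3$, let $b_d=d\,(F^{-1}(l/d)-F^{-1}((l-1)/d))$ on each interior cell $I_l$, and $b_d=1$ on the two end cells. On interior cells $b_d\ge E_lq$. By Jensen's inequality,
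$$\int\log b_d\ge\int_{1/d}^{1-1/d}\log q\longrightarrow-\int\log h .$$

Let $J_d$ be the primitive of $b_d$ that agrees with $F^{-1}$ at the interior grid points. Then $J_d(U_0)\to X_0$ almost surely, and
$$|J_d(u)|\le1+|F^{-1}(u/2)|+|F^{-1}((1+u)/2)|.$$
So the convergence also holds in $L^{4+\delta}$.

By (A) and Davydov's covariance inequality, the long-run standard deviation of a function of $U_i$ is a seminorm bounded by a multiple of the $L^{4+\delta}$ norm. Since $\langle\Gamma b_d,b_d\rangle$ is the long-run variance of $J_d(U_i)$, it tends to $\sigma^2$. Hence
$$\limsup_{d\to\infty}\Lambda(b_d)\le\sigma^2\exp\Big(2\int\log h\Big),$$
and (11) gives $\liminf_d e_d\ge1$. $\square$
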